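# Short proofs of two optimality conditions for multiobjective bilevel problems with a convex lower level

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li, Wan and Zhao gave two necessary optimality conditions for bilevel problems with vector objectives at both levels, smooth data and a convex lower level. We prove both without generalized differentiation. The first is a Fritz John form of M-stationarity under Slater's condition. We obtain it by minimizing the norm of one residual, whose limiting direction gives the multipliers. The second assumes partial calmness, regularity at both levels and inner semicompactness of the scalarized solution map. We obtain it from weak duality and a theorem of the alternative, with no sensitivity analysis of the value function. In the second condition the objective multiplier is nonzero, and a single prescribed lower level multiplier suffices.

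**Key words:** *bilevel programming, multiobjective programming, optimality conditions, elementary proof*

**Mathematics Subject Classification:** *90C29, 90C30, 90C33*

## 1 Introduction

In a bilevel program a leader optimizes while anticipating the optimal reply of a follower. Bonnel and Morgan [2] studied a follower with several objectives, and Dempe, Gadhi and Zemkoho [4] derived optimality conditions for that model by scalarization. Ye [17] treated a leader with several objectives. Li, Wan and Zhao [9] allowed several objectives at both levels, and Lafhim and Zemkoho [8] later approached this case through the frontier map.

The problem of [9] is

$$
(BMOP)\qquad \min_{x,y}\ F(x,y)\quad \text{s.t.}\quad x\in X,\ \ y\in\psi_{we}(x), \tag{1.1}
$$

where $X=\{x\in R^n: G(x)\le 0,\ H(x)=0\}$ and $\psi_{we}(x)$ is the set of weakly efficient solutions of

$$
\min_y\ f(x,y)\quad \text{s.t.}\quad y\in K(x):=\{y\in R^m: g(x,y)\le 0\}. \tag{1.2}
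$$

The maps $F,G,H,f,g$ take values in $R^l,R^{p_1},R^{p_2},R^r,R^q$. As in the main theorems of [9], **we assume throughout that the components of $f(x,\cdot)$ and $g(x,\cdot)$ are convex for $x\in X$.**

Those main theorems are [9, Theorems 4.7 and 5.9]. Their proofs pass through several reformulations and then invoke the nonsmooth multiplier rules of Ye and Zhu [19]. The second also uses the subdifferential estimate for value functions of Mordukhovich, Nam and Yen [15]. We prove both directly, as Theorems 4.1 and 5.2. Beyond differential calculus and compactness, we need only a four-line theorem of the alternative and, for Theorem 5.2, the implicit function theorem.

The closest elementary work on the first condition is that of Kanzow and Schwartz [7]. They prove an enhanced Fritz John rule for scalar problems with complementarity constraints, using slack variables and McShane's penalty method [11]; see also Mehlitz [12]. Harder's elementary proof of M-stationarity [5] assumes a constraint qualification on the complementarity system, which is not available here.

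We keep the slack variables of [7], but place a shifted objective inside the norm of the constraint residual. This device comes from Mordukhovich's metric approximations [13]; compare Clarke [3]. It shortens the penalty proof in three places:

- Convergence of the auxiliary minimizers follows from one inequality, with no argument about accumulation points.
- The approximate multipliers are unit vectors from the start.
- The vector objective needs no scalarization.

For the second condition we compare two values of the lower level Lagrangian at one fixed multiplier. This comparison is the easy half of Gol'shtein's formula for the directional derivative of a convex program's value (see [1, Section 4.3]). It replaces the Lipschitz continuity of the value function, the estimate of its subdifferential and the nonsmooth multiplier rule. The accompanying separation argument goes back to John [6] and Mangasarian and Fromovitz [10]. Ye [16] is a related treatment of scalar bilevel programs by classical constraint qualifications. Thus the individual devices are known, and our contribution is the short proof obtained by combining them.

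Section 2 contains the preliminaries and Section 3 treats the lower level. Sections 4 and 5 prove the two conditions.

## 2 Preliminaries

Norms are Euclidean, $e^l=(1,\dots,1)^\top\in R^l$, and $a^+$ is the componentwise positive part of $a$. The symbol $\nabla$ denotes the Jacobian of a vector function and the column gradient of a scalar function.

### 2.1 A theorem of the alternative

The following is the Gordan–Motzkin alternative for a compact family.

**Lemma 2.1.** *Let $A\subset R^N$ be nonempty and compact, and let $E$ be a matrix with $N$ columns. Suppose that no $d$ satisfies $Ed=0$ and $a^\top d<0$ for all $a\in A$. Then some convex combination of finitely many points of $A$ lies in the range of $E^\top$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto $\ker E$, and let $p$ be the point of least norm in the compact convex set $\Pi(\operatorname{co}A)$. Then $a^\top p=(\Pi a)^\top p\ge\|p\|^2$ for all $a\in A$. If $p\ne0$, then $d=-p$ contradicts the hypothesis. So $p=0$, and $\operatorname{co}A$ meets $\ker\Pi=\operatorname{range}E^\top$. □

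### 2.2 Multiobjective optimization

Write $a\preceq b$ if $a\le b$ and $a\ne b$, and write $a<b$ if the inequality is strict in every component. A point $y\in K(x)$ is *weakly efficient* for (1.2) if no $v\in K(x)$ has $f(x,v)<f(x,y)$. A feasible point $(\bar x,\bar y)$ of (1.1) is a *local efficient solution* if no nearby feasible point has $F(x,y)\preceq F(\bar x,\bar y)$.

In [9] the objective multiplier $\lambda$ is a unit normal at $F(\bar x,\bar y)$ to the closed level set $F(\bar x,\bar y)-R^l_+$. This means exactly that $\lambda\ge0$ and $\|\lambda\|=1$.

## 3 The transformation of the lower level problem

Put $Z=\{z\in R^r_+: z^\top e^r=1\}$. For $z\in Z$, let $\varphi(x,z)$ and $\psi(x,z)$ be the optimal value and the solution set of $\min\{z^\top f(x,y):y\in K(x)\}$. Define

$$
L(x,y,z,\mu)=z^\top f(x,y)+\mu^\top g(x,y),
$$

$$
\Lambda(x,y,z)=\{\mu\in R^q_+:\ \nabla_yL(x,y,z,\mu)=0,\ \mu^\top g(x,y)=0\}.
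$$

The *lower level regularity condition* at $(x,y)$, where $y\in K(x)$, is

$$
\mu\ge0,\quad \mu^\top g(x,y)=0,\quad \nabla_yg(x,y)^\top\mu=0\quad\Longrightarrow\quad\mu=0. \tag{3.1}
$$

It follows from *Slater's condition* at $x$, which asks that $g(x,v)<0$ for some $v$. Indeed, for $\mu$ as on the left of (3.1), the convex function $\mu^\top g(x,\cdot)$ has minimum value $0$, attained at $y$. If $\mu\neq0$, it is negative at $v$.

**Lemma 3.1.** *Let $x\in X$ and $y\in K(x)$, and let $f(x,\cdot)$ and $g(x,\cdot)$ be differentiable at $y$.*

(i) *If $0\ne z\ge0$ and $\mu\in\Lambda(x,y,z)$, then $y\in\psi_{we}(x)$ and*

$$
L(x,v,z,\mu)\ge z^\top f(x,y)\qquad\text{for all }v\in R^m. \tag{3.2}
$$

(ii) *Assume (3.1). If $y\in\psi_{we}(x)$, then $\Lambda(x,y,z)\ne\emptyset$ for some $z\in Z$. If $y\in\psi(x,z)$ for a given $z\in Z$, then $\Lambda(x,y,z)\ne\emptyset$ for that $z$.*

*Proof.* (i) The convex function $L(x,\cdot,z,\mu)$ is stationary at $y$, where its value is $z^\top f(x,y)$. This gives (3.2). For $v\in K(x)$ it follows that $z^\top f(x,v)\ge z^\top f(x,y)$, which excludes $f(x,v)<f(x,y)$.

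(ii) Let $A$ consist of the $y$-gradients of all $f_j$ and all active $g_i$. If $a^\top d<0$ for all $a\in A$, then for small $t>0$ the point $y+td$ is feasible and decreases every $f_j$. This is impossible, so Lemma 2.1 with $E=0$ gives a nonzero $(z,\mu)\ge0$ with $\nabla_yL=0$ and $\mu^\top g=0$. By (3.1), $z\ne0$, and we divide by $z^\top e^r$. The last assertion follows by applying this to the single objective $z^\top f$. □

## 4 Necessary condition via KKT approach

The KKT reformulation of (1.1) is

$$
\min_{x,y,z,\mu}\ F(x,y)\quad\text{s.t.}\quad x\in X,\ \ y\in K(x),\ \ z\in Z,\ \ \mu\in\Lambda(x,y,z). \tag{4.1}
$$

At a feasible point $(\bar x,\bar y,\bar z,\bar\mu)$, put

$$
I_{0+}=\{i:\bar\mu_i>0\},\qquad I_{+0}=\{i:g_i(\bar x,\bar y)<0\},\qquad I_{00}=\{i:g_i(\bar x,\bar y)=\bar\mu_i=0\}.
$$

Functions written without arguments are evaluated at the barred point.

**Theorem 4.1** ([9, Theorem 4.7])**.** *Let $(\bar x,\bar y)$ be a local efficient solution of (1.1). Suppose that $F,G,H,g,\nabla_yf,\nabla_yg$ are continuously differentiable near this point and that Slater's condition holds at $\bar x$. Then there are $\bar z\in Z$ and $\bar\mu\in\Lambda(\bar x,\bar y,\bar z)$.*

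*For every such pair, $(\bar x,\bar y,\bar z,\bar\mu)$ is a local efficient solution of (4.1). Moreover, there are a unit vector $\lambda\in R^l_+$ and multipliers $\mu_0\in\{0,1\}$, $\eta^{kkt}\in R^m$, $\eta^G\in R^{p_1}$, $\eta^H\in R^{p_2}$, $\eta^g\in R^q$, $\eta^{ze}\in R$, $\eta^z\in R^r$, not all zero, such that*

$$
\mu_0\nabla_xF^\top\lambda+\nabla_x(\nabla_yL)^\top\eta^{kkt}+\nabla H^\top\eta^H+\nabla G^\top\eta^G+\nabla_xg^\top\eta^g=0, \tag{4.2}
$$

$$
\mu_0\nabla_yF^\top\lambda+\nabla_y(\nabla_yL)^\top\eta^{kkt}+\nabla_yg^\top\eta^g=0, \tag{4.3}
$$

$$
\eta^{ze}e^r-\eta^z+\nabla_yf\,\eta^{kkt}=0, \tag{4.4}
$$

$$
\eta^g_i=0\ \ (i\in I_{+0}),\qquad(\nabla_yg\,\eta^{kkt})_i=0\ \ (i\in I_{0+}), \tag{4.5}
$$

$$
\eta^G\ge0,\quad G^\top\eta^G=0,\qquad\eta^z\ge0,\quad\bar z^\top\eta^z=0, \tag{4.6}
$$

$$
\text{for } i\in I_{00},\ \ \eta^g_i\ \text{and}\ (\nabla_yg\,\eta^{kkt})_i\ \text{are both positive or have product zero.} \tag{4.7}
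$$

*Proof.* Lemma 3.1(ii) provides $\bar z$ and $\bar\mu$. By Lemma 3.1(i), nearby feasible points of (4.1) project to feasible points of (1.1), so local efficiency carries over.

*The residual.* Write $w=(x,y,z,\mu,\sigma)$ and $\bar w=(\bar x,\bar y,\bar z,\bar\mu,-g(\bar x,\bar y))$, and let

$$
C=\{w:\ z\ge0,\ \mu\ge0,\ \sigma\ge0,\ \mu^\top\sigma=0\}.
$$

Choose a closed ball $B$ about $\bar w$ so small that, on $B$, we have $z\ne0$ and $(x,y)$ stays in the neighborhoods of smoothness and efficiency. For $\varepsilon>0$ define

$$
R_\varepsilon(w)=\Big(\big(F(x,y)-F(\bar x,\bar y)+\varepsilon e^l\big)^+,\ G(x)^+,\ H(x),\ \nabla_yL(x,y,z,\mu),\ g(x,y)+\sigma\Big).
$$

This map has no zero in $B\cap C$. By Lemma 3.1(i), a zero would give a feasible point of (1.1) with $F(x,y)<F(\bar x,\bar y)$.

Let $w_\varepsilon$ minimize

$$
P_\varepsilon(w)=\|R_\varepsilon(w)\|+\|w-\bar w\|^2
$$

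over the compact set $B\cap C$. Then $\|w_\varepsilon-\bar w\|^2\le P_\varepsilon(\bar w)=\varepsilon\sqrt l$. Hence, along some sequence $\varepsilon\downarrow0$, the points $w_\varepsilon$ lie in the interior of $B$, tend to $\bar w$, and satisfy

$$
\frac{R_\varepsilon(w_\varepsilon)}{\|R_\varepsilon(w_\varepsilon)\|}\ \longrightarrow\ (\alpha,\eta^G,\eta^H,\eta^{kkt},\eta^g),\qquad\text{a unit vector.}
$$

Clearly $\alpha\ge0$, $\eta^G\ge0$, and $\eta^G_i=0$ whenever $G_i(\bar x)<0$.

Since $R_\varepsilon(w_\varepsilon)\ne0$ and $(t^+)^2$ has derivative $2t^+$, the function $P_\varepsilon$ is differentiable at $w_\varepsilon$. By the chain rule, $\nabla P_\varepsilon(w_\varepsilon)$ converges to a vector $p$. Its blocks $p_x$ and $p_y$ are the left sides of (4.2) and (4.3) with $\alpha$ in place of $\mu_0\lambda$. Its other blocks are

$$
p_z=\nabla_yf\,\eta^{kkt},\qquad p_\mu=\nabla_yg\,\eta^{kkt},\qquad p_\sigma=\eta^g.
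$$

*The signs.* Vary one coordinate of the minimizer $w_\varepsilon$ at a time, staying in $C$.

- The coordinates of $x$ and $y$ are free, and each $z_j$ can be increased. Hence $p_x=0$, $p_y=0$ and $p_z\ge0$.
- A positive $z_j$, $\mu_i$ or $\sigma_i$ can move both ways, so its partial derivative vanishes. Those positive at $\bar w$ are eventually positive at $w_\varepsilon$. This gives (4.5) and $\bar z^\top p_z=0$.
- If $\mu_i=\sigma_i=0$, either one can be increased alone. So in every case the partial derivatives in $\mu_i$ and $\sigma_i$ are both nonnegative or have product zero. This property passes to the limit and gives (4.7).

Set $\eta^z=p_z$ and $\eta^{ze}=0$ to obtain (4.4) and (4.6). If $\alpha\ne0$, divide all multipliers by $\|\alpha\|$ and take $\mu_0=1$, $\lambda=\alpha/\|\alpha\|$. If $\alpha=0$, take $\mu_0=0$ and any unit vector $\lambda\ge0$. In that case $(\eta^G,\eta^H,\eta^{kkt},\eta^g)$ is a unit vector, so the multipliers are not all zero. □

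**Remark 4.2.** In [9], $f$ and $g$ are said to be continuously differentiable in $x$ and twice so in $y$. Since (4.2) contains mixed derivatives, we read this as continuous differentiability of $g,\nabla_yf,\nabla_yg$. That is also what the multiplier rule applied in [9] requires. If (4.2)–(4.7) has no nonzero solution with $\mu_0=0$, then $\mu_0=1$, as in [9, Corollary 4.6].

## 5 Necessary condition via penalization

Write $u=(x,y,z)$ and put

$$
\Omega=\{u:\ x\in X,\ y\in K(x),\ z\in Z\},\qquad\gamma(u)=z^\top f(x,y)-\varphi(x,z).
$$

The gap $\gamma$ is nonnegative on $\Omega$.

**Definition 5.1.** Let $\bar u=(\bar x,\bar y,\bar z)\in\Omega$ with $\bar y\in\psi(\bar x,\bar z)$.

(i) The problem is *partially calm* at $\bar u$ with constant $\tau>0$ if, for some $\delta>0$, no $u\in\Omega$ with $\|u-\bar u\|<\delta$ and $\gamma(u)<\delta$ satisfies
$$F(x,y)+\tau\gamma(u)e^l\preceq F(\bar x,\bar y).$$

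(ii) The map $\psi$ is *inner semicompact* at $(\bar x,\bar z)$ if, for every sequence $(x_k,z_k)\to(\bar x,\bar z)$ in $X\times Z$, one can choose points $v_k\in\psi(x_k,z_k)$ for all large $k$ that have a convergent subsequence.

(iii) The *upper level regularity condition* at $\bar x$ is

$$
\eta^G\ge0,\quad G^\top\eta^G=0,\quad\nabla G^\top\eta^G+\nabla H^\top\eta^H=0\quad\Longrightarrow\quad\eta^G=0,\ \eta^H=0. \tag{5.1}
$$

Part (i) is [9, Definition 5.2] with the perturbation variable, which equals $-\gamma(u)$, eliminated. The notion originates in [18]. Part (ii) is the standard definition from [14].

**Theorem 5.2** ([9, Theorem 5.9])**.** *Let $\bar u\in\Omega$ with $\bar y\in\psi(\bar x,\bar z)$. Suppose that $F$ is differentiable at $(\bar x,\bar y)$ and that $G,H,f,g$ are continuously differentiable. Assume (5.1) at $\bar x$, (3.1) at $(\bar x,\bar y)$, inner semicompactness of $\psi$ at $(\bar x,\bar z)$, and partial calmness at $\bar u$ with constant $\tau$.*

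*Then $\Lambda(\bar x,\bar y,\bar z)\ne\emptyset$. For every $\beta$ in this set there are a unit vector $\lambda\in R^l_+$, points $y_1,\dots,y_s\in\psi(\bar x,\bar z)$, weights $\xi_k\ge0$ with sum $1$, and multipliers $\eta^G,\eta^H,\eta^g,\eta^{ze},\eta^z$ such that, with $\kappa=\tau\lambda^\top e^l$,*

$$
\nabla_xF^\top\lambda+\kappa\Big(\nabla_xf^\top\bar z-\sum_{k=1}^s\xi_k\nabla_xL(\bar x,y_k,\bar z,\beta)\Big)+\nabla G^\top\eta^G+\nabla_xg^\top\eta^g+\nabla H^\top\eta^H=0, \tag{5.2}
$$

$$
\nabla_yF^\top\lambda+\kappa\nabla_yf^\top\bar z+\nabla_yg^\top\eta^g=0, \tag{5.3}
$$

$$
\kappa\Big(f(\bar x,\bar y)-\sum_{k=1}^s\xi_kf(\bar x,y_k)\Big)-\eta^z+\eta^{ze}e^r=0, \tag{5.4}
$$

$$
\beta\in\Lambda(\bar x,y_k,\bar z)\qquad(k=1,\dots,s), \tag{5.5}
$$

$$
\eta^G,\eta^g,\eta^z\ge0,\qquad G^\top\eta^G=g^\top\eta^g=\bar z^\top\eta^z=0. \tag{5.6}
$$

*Proof.* By Lemma 3.1, $\Lambda(\bar x,\bar y,\bar z)\neq\emptyset$. Fix $\beta$ in this set. By (3.2),

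$$
L(\bar x,v,\bar z,\beta)\ge\bar z^\top f(\bar x,\bar y)\qquad\text{for all }v\in R^m. \tag{5.7}
$$

For $v\in\psi(\bar x,\bar z)$, the left side equals the right side plus $\beta^\top g(\bar x,v)\le0$. Thus $\beta^\top g(\bar x,v)=0$ and $v$ minimizes $L(\bar x,\cdot,\bar z,\beta)$. So (5.5) holds for any choice of the $y_k\in\psi(\bar x,\bar z)$.

There is a $\rho>0$ such that $\psi(x,z)$ contains a point of norm at most $\rho$ for all $(x,z)\in X\times Z$ near $(\bar x,\bar z)$. Otherwise we could find $(x_k,z_k)\to(\bar x,\bar z)$ such that $\psi(x_k,z_k)$ has no point of norm at most $k$, contradicting inner semicompactness. Define

$$
Y=\{v\in\psi(\bar x,\bar z):\|v\|\le\rho\},\qquad\Theta_i(u,v)=F_i(x,y)+\tau\big(z^\top f(x,y)-L(x,v,z,\beta)\big).
$$

Write $\Omega=\{c\le0,\ h=0\}$, where $c(u)=(G(x),g(x,y),-z)$ and $h(u)=(H(x),z^\top e^r-1)$. Consider the nonempty compact set

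$$
A=\{\nabla_u\Theta_i(\bar u,v):\ 1\le i\le l,\ v\in Y\}\ \cup\ \{\nabla c_j(\bar u):\ c_j(\bar u)=0\}.
$$

*No descent direction.* Suppose that $\nabla h(\bar u)d=0$ and $a^\top d<0$ for all $a\in A$. By (5.1), $\nabla h(\bar u)$ has full row rank, so the implicit function theorem gives a curve

$$u_t=(x_t,y_t,z_t)=\bar u+td+o(t)\quad\text{with}\quad h(u_t)=0.$$

For small $t>0$ we have $c(u_t)<0$, hence $u_t\in\Omega$. Choose $v_t\in\psi(x_t,z_t)$ with $\|v_t\|\le\rho$, and pass to a sequence $t\downarrow0$ along which $v_t\to v$. Taking limits in $g(x_t,v_t)\le0$ and $z_t^\top f(x_t,v_t)\le z_t^\top f(x_t,y_t)$ shows that $v\in Y$, and therefore that $\gamma(u_t)\to0$.

Since $\beta^\top g(x_t,v_t)\le0$, we have $L(x_t,v_t,z_t,\beta)\le\varphi(x_t,z_t)$. By (5.7), we also have $\Theta_i(\bar u,v_t)\le F_i(\bar x,\bar y)$. Hence, for every $i$,

$$
\begin{aligned}
F_i(x_t,y_t)+\tau\gamma(u_t)-F_i(\bar x,\bar y)&\le\Theta_i(u_t,v_t)-\Theta_i(\bar u,v_t)\\
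&=t\,\nabla_u\Theta_i(\bar u,v)^\top d+o(t).
\end{aligned}
$$

The expansion uses differentiability of $F$ at $(\bar x,\bar y)$ and the mean value theorem for the remaining, continuously differentiable, terms. The last expression is negative for all $i$ when $t$ is small. This contradicts partial calmness.

*The multipliers.* Lemma 2.1 with $E=\nabla h(\bar u)$ now gives indices $i_k$, points $y_k\in Y$ and a relation

$$
\sum_{k=1}^s\theta_k\nabla_u\Theta_{i_k}(\bar u,y_k)+\nabla c(\bar u)^\top(\eta^G,\eta^g,\eta^z)+\nabla h(\bar u)^\top(\eta^H,\eta^{ze})=0, \tag{5.8}
$$

in which $\theta\ge0$, (5.6) holds, and $(\theta,\eta^G,\eta^g,\eta^z)\ne0$.

Suppose $\theta=0$. The $y$-block of (5.8) and (3.1) give $\eta^g=0$. The $x$-block and (5.1) then give $\eta^G=0$. The $z$-block reads $\eta^z=\eta^{ze}e^r$, and $\bar z^\top\eta^z=0$ forces $\eta^z=0$. This is a contradiction, so $\theta\ne0$.

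Put $\lambda_i=\sum_{k:\,i_k=i}\theta_k$, scale (5.8) so that $\|\lambda\|=1$, and set $\xi_k=\theta_k/\lambda^\top e^l$. The three blocks of (5.8) are then (5.2), (5.3) and (5.4). □

**Remark 5.3.** The conclusion of [9, Theorem 5.9] has a factor $\rho_0\in\{0,1\}$ on the objective terms and a separate multiplier $\beta_k$ for each $y_k$. Theorem 5.2 gives it with $\rho_0=1$, which is the informative case (cf. [9, Corollary 5.8]), and with all $\beta_k=\beta$. The Lipschitz assumption on $F$ is not needed. Local efficiency need not be assumed separately, because partial calmness supplies the optimality that is used.

We have corrected two slips in the printed statement. First, continuous differentiability of $f$ is missing from its hypotheses, although it is used in the proof and named in [9, Section 6]. Second, the last two terms of (5.4) are printed there as scalars, and we use the vector form that appears in [9, (5.12)].

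## 6 Conclusions

Under their stated hypotheses, both optimality conditions of [9] follow from short classical arguments. The KKT condition is Fermat's rule for the norm of a residual that cannot vanish. The penalization condition is a theorem of the alternative, applied after weak duality has bounded the value function from below. Lower level convexity enters through Lemma 3.1 and the passage from Slater's condition to (3.1). We make no claim for nonconvex lower levels.
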